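# Shifting Regret for Matrices in Square-Root Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory is needed to track a changing $N\times N$ matrix of trace norm at most one. In each of $T$ rounds the forecaster sees a query matrix of spectral norm at most one, predicts a number, and pays a convex Lipschitz loss. Matrix mirror descent solves this problem by storing $N^2$ numbers. Let $P$ bound the path length of the comparator and let $\nu=(1+P)/T$. Against an oblivious adversary, we achieve expected regret $\varepsilon T$ in polynomial time with $(\sqrt N+\nu N)\,\mathrm{poly}(\log(N)/\varepsilon)$ bits, provided that $\nu\le 1/\mathrm{poly}(\log(N)/\varepsilon)$. For every fixed $\varepsilon<1/6$ this is optimal up to polylogarithmic factors. Thus a slowly changing matrix can be tracked with far less memory than is needed to store one of its rows.

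## 1. Introduction

A forecaster in a changing environment should be compared with predictors that also change. Since the fixed-share algorithm of Herbster & Warmuth (1998), much of the work on this problem has asked how cheaply such comparators can be tracked (see György et al., 2012). György & Szepesvári (2016) analyzed a general modification of mirror descent and derived shifting bounds for matrices. For $N\times N$ density matrices moving a total distance $P$ in trace norm, their method has regret $O(\sqrt{T(1+P)\log(NT)})$ and maintains $N^2$ numbers.

In applications the matrix is usually a means of answering scalar queries. This is so in collaborative filtering (Hazan et al., 2012), and in learning and tracking quantum states (Aaronson et al., 2018; Chen et al., 2024), where $N$ is exponential in the number of qubits. A forecaster that only answers queries need not store a matrix, or even a vector, and one may ask what it does need to store.

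For prediction with $N$ experts the answer is known. Against an oblivious adversary, the best regret with $S$ bits is about $\sqrt{NT/S}$, down to polylogarithmic $S$ (Srinivas et al., 2022; Peng & Zhang, 2023; Peng & Rubinstein, 2023). With restarts, roughly $1+\nu N$ bits therefore suffice for a fixed average shifting regret, where $\nu=(1+P)/T$.

For matrices the target has been memory *linear* in $N$ (Garber, 2019). The rank-one sketch of Carmon et al. (2019) still needs the cumulative loss matrix. The single-vector iteration of Oja (1982) can have linear regret (arXiv:2612.14446). A recent algorithm does achieve static regret $O(\sqrt{T\log N\log T})$ with one vector, for oblivious linear losses (arXiv:2612.21107).

Communication complexity suggests that less could be enough. A *known* pure state has a randomized description of about $\sqrt N$ bits from which any fixed query can be answered approximately (Raz, 1999; Gosset & Smolin, 2019). However, treating all such descriptions as experts and applying the bounds above requires exponentially many rounds. To our knowledge, no forecaster was known that uses $o(N)$ memory and learns within polynomially many rounds, even for a static comparator.

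In this paper we show that, for a fixed average regret $\varepsilon<1/6$, an oblivious adversary, and $\nu$ below an inverse polylogarithmic threshold, the memory needed for tracking matrices is
$$\sqrt N+\nu N$$
up to polylogarithmic factors (Theorem 7). Matrices thus cost no more than experts when $\nu\ge N^{-1/2}$, while for slower comparators the cost stays at $\sqrt N$. Against adaptive adversaries we obtain the upper bound $N^{3/4}+\sqrt\nu N$, up to similar factors (Corollary 8). The dependence on $\varepsilon$ is polynomial but not tight, and the exponents are large, so the results are asymptotic.

The algorithm compresses each query to a small matrix and searches for a good direction by power iteration. Compression inflates the spectral norm of the queries by a polynomial factor, so the search can return large spurious predictions, and clipping them destroys its guarantee. The main step of the proof shows that the spurious part is a *shifting linear* function of a second, equally small sketch. Mirror descent can therefore remove it.

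## 2. Preliminaries

For matrices, $\langle X,Y\rangle=\operatorname{tr}(X^*Y)$, and $\|\cdot\|$, $\|\cdot\|_{\rm tr}$, $\|\cdot\|_F$ are the spectral, trace and Frobenius norms. For vectors, $|\cdot|$ is the Euclidean norm. A density matrix is a positive semidefinite matrix of trace one. We assume $N\ge4$.

In round $t$ the forecaster receives a query $F_t\in\mathbb R^{N\times N}$ with $\|F_t\|\le1$ and predicts $\hat y_t\in[-1,1]$. Then a convex 1-Lipschitz loss $\ell_t:[-1,1]\to[0,2]$ is revealed. A comparator is a sequence $U=(U_t)$ of real matrices with $\|U_t\|_{\rm tr}\le1$. On an interval $\mathcal I$ of rounds, the regret and the path length are
$$\mathcal R_{\mathcal I}(U)=\sum_{t\in\mathcal I}\big(\ell_t(\hat y_t)-\ell_t(\langle F_t,U_t\rangle)\big),\qquad P_{\mathcal I}(U)=\sum_{t,t+1\in\mathcal I}\|U_{t+1}-U_t\|_{\rm tr}.$$
Except in Corollary 8, the adversary is oblivious: the queries, losses and comparator are fixed in advance.

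Our upper bounds count all working memory in bits, including random seeds. The entries of $F_t$ are read once, in any order, and $\ell_t$ is accessed through its values. Both are read to finite precision. Our lower bounds count only the bits carried from one round to the next. They allow unlimited computation, knowledge of $t$, and free access to a random string.

Given $\varepsilon\in(0,1/2]$, let $\Lambda$ be the smallest power of two with $\Lambda\ge\Lambda_0\log_2(N)/\varepsilon$, where $\Lambda_0$ is a sufficiently large absolute constant. The letter $C$ denotes absolute constants that do not depend on $\Lambda_0$, so they can be absorbed by a factor of $\Lambda$.

We work with a smooth surrogate loss on the real line, following the constraint reduction of Cutkosky & Orabona (2018). Let $\operatorname{clip}$ be the projection onto $[-1,1]$, and set
$$\bar\ell_t(y)=\ell_t(\operatorname{clip}y)+|y-\operatorname{clip}y|,\qquad g_t(y)=\frac\Lambda2\int_{y-1/\Lambda}^{y+1/\Lambda}\bar\ell_t(y')\,dy'.$$
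The derivative $g_t'(y)$ is computed from two values of $\ell_t$.

**Lemma 1.** *The function $g_t$ is nonnegative, convex and 1-Lipschitz, $g_t(0)\le2$, and $g_t'$ is $\Lambda$-Lipschitz. For all $y\in\mathbb R$ and $u\in[-1,1]$,*
$$\ell_t(\operatorname{clip}y)-\ell_t(u)\le g_t'(y)(\operatorname{clip}y-u)+2/\Lambda .$$

*Proof.* The first claims hold because $\bar\ell_t$ is nonnegative, convex, 1-Lipschitz, and at most 2 on $[-1,1]$. For almost every $y'$,
$$\ell_t(\operatorname{clip}y')-\ell_t(u)\le\bar\ell_t'(y')(\operatorname{clip}y'-u).$$
This follows from convexity if $|y'|<1$ and from the Lipschitz property if $|y'|>1$. For $|y'-y|\le1/\Lambda$, replacing $\operatorname{clip}y'$ by $\operatorname{clip}y$ changes each side by at most $1/\Lambda$. Average over such $y'$. ∎

## 3. The compressed mirror descent algorithm

The algorithm restarts every $n$ rounds, where $n$ is a power of two with $\Lambda^{45}\le n\le\Lambda^{45}\sqrt N$. We describe one block and number its rounds $1,\dots,n$. Set
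$$s=\lceil\Lambda^{45}N/n\rceil+\Lambda n,\qquad\kappa^2=1+N/s,\qquad h=1+\log_2n .$$
These choices give
$$\kappa^2\le n\Lambda^{-44},\qquad \max\{1/s,\,N/s^2\}\le\Lambda^{-46},\qquad h\le\log_2(4s)\le\Lambda. \tag{1}$$

Let $G,H\in\{\pm1\}^{N\times s}$ and $Z\in\{\pm1\}^{s\times N^2}$ be independent random matrices, each with $8s$-wise independent uniform entries. They can be generated from random polynomials over a binary field, with seeds of $O(s\Lambda)$ bits. The query is compressed to
$$A_t=\frac{G^\top F_tH}{s},\qquad B_t=\begin{pmatrix}0&A_t\\A_t^\top&0\end{pmatrix},\qquad x_t=\frac{Z\operatorname{vec}(F_t)}{s}.$$
The matrices $A_t$ and $B_t$ are only applied to vectors and are never stored.

Let $\mathcal D$ be the set of dyadic subintervals of $[1,n]$. They form a binary tree with $h$ levels. Define the feature vector
$$\psi_t=\big(x_t\mathbf 1\{t\in I\}\big)_{I\in\mathcal D}.$$
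A fixed linear function of $\psi_t$ is a time-varying linear function of $x_t$. Multiscale constructions of this kind were used for changing comparators by Daniely et al. (2015) and Zhang et al. (2023). For $b\in\mathbb R^n$ write
$$\Psi b=\sum_tb_t\psi_t,\qquad A_I(b)=\sum_{t\in I}b_tA_t,\qquad A(b)=A_{[1,n]}(b),$$
and define $F_I(b)$, $B_I(b)$ and $x_I(b)$ in the same way.

Algorithm 1 consists of $K$ stages, each correcting the previous one, as in online gradient boosting (Beygelzimer et al., 2015). Each stage runs mirror descent with the quadratic regularizer. Its residuals drive $J$ power iterations, called *probes*, whose outputs become features for the next stage. The parameters are
$$K=\Lambda^{17},\qquad J=2\Lambda^9,\qquad\mu=\Lambda^{17}/n,\qquad\eta=\Lambda^3/n,\qquad z_j=\eta e^{2\pi ij/J}.$$

---

**Algorithm 1** Compressed mirror descent (one block).

1. Draw $G,H,Z$. Independently for each $k\le K$, draw $v^k$ uniformly from $\{\pm(2s)^{-1/2}\}^{2s}$. Set $\theta_1^k=0$ and $v_1^{k,j}=v^k$ for $j\le J$.

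2. In round $t$, read $F_t$ and set $y_t^0=c_t^0=0$ and $p_t^0=0\in\mathbb R^J$. For $k=1,\dots,K$, compute
$$\varphi_t^k=(\psi_t,\;p_t^{k-1},\;c_t^{k-1}),\qquad y_t^k=y_t^{k-1}+\langle\theta_t^k,\varphi_t^k\rangle,\qquad c_t^k=\operatorname{clip}y_t^k,$$
$$p_t^k=\left(\frac{(v_t^{k,j})^*B_tv_t^{k,j}}{1+|v_t^{k,j}|^2}\right)_{j\le J}.$$
Predict $\hat y_t=\frac1K\sum_{k=1}^Kc_t^k$.

3. On receiving $\ell_t$, set $r_t^k=-g_t'(y_t^k)$ and update
$$\theta_{t+1}^k=\theta_t^k+\mu r_t^k\varphi_t^k,\qquad v_{t+1}^{k,j}=v_t^{k,j}+z_jr_t^kB_tv_t^{k,j}.$$

---

Note that the residual sequence $r^k\in[-1,1]^n$ does not depend on the starting vector $v^k$ of the probes that it drives.

We first record what survives the compression. Part (b) below says that a combination of compressed queries can be abnormally large only if this is visible in the linear sketch. The use of limited independence for such embeddings follows Clarkson & Woodruff (2009).

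**Lemma 2.** *Fix a matrix $U$ with $\|U\|_{\rm tr}\le1$. There are an event $\mathcal E$ and a random variable $\Delta\ge0$, determined by $G,H,Z$, with $\Pr(\mathcal E)\ge1-1/\Lambda$ and $\mathbb E\Delta\le n/\Lambda$, such that on $\mathcal E$:*

*(a) $|x_t|^2\le C\kappa^2$ and $\|A_t\|^2\le C\kappa^2$ for all $t$;*

*(b) $\sum_{I\in\mathcal D}\|A_I(b)\|^2\le C(|\Psi b|^2+n|b|^2)$ for all $b\in\mathbb R^n$;*

*(c) $\sum_tb_t\langle F_t,U\rangle\le2\|A(b)\|+\Delta$ for all $b\in[-1,1]^n$.*

*Proof.* For fully independent signs, unit vectors $f,a,a'$, any matrix $F$ and $m\ge2$, the Bernstein and Hanson–Wright inequalities (Vershynin, 2018) give
$$\big\||Zf|^2/s-1\big\|_{L_m}\le C\big(\sqrt{m/s}+m/s\big),\qquad\big\|(Ga)^\top F(Ha')\big\|_{L_m}\le C\big(\sqrt m\|F\|_F+m\|F\|\big).$$
We use the first bound with $m=4n$ and the second with $m=8s$. These moments are unchanged under $8s$-wise independence.

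Since $s\ge\Lambda n$, Markov's inequality gives $\Pr\big(\big||Zf|^2/s-1\big|>1/4\big)\le e^{-4n}$. Apply this to a $1/4$-net, of size at most $9^n$, of the unit sphere of $\operatorname{span}\{\operatorname{vec}F_t\}$. With probability at least $1-e^{-n}$, for all $I$ and $b$,
$$\frac{\|F_I(b)\|_F^2}{2s}\le|x_I(b)|^2\le\frac{3\|F_I(b)\|_F^2}{2s}. \tag{2}$$

For $I\in\mathcal D$, equip $\mathbb R^I$ with the norm
$$\|b\|_I^2=\|F_I(b)\|_F^2/s+|I|\sum_{t\in I}b_t^2 .$$
If $\|b\|_I=1$, then $\|F_I(b)\|_F\le\sqrt s$ and $\|F_I(b)\|\le\sum_{t\in I}|b_t|\le1$. The second moment bound then gives $|a^\top A_I(b)a'|\le C$, except with probability $e^{-8s}$.

Take $1/2$-nets for $a$, $a'$ and $b$. They contain at most $5^{2s+n}$ triples, and the supremum of a trilinear form is at most 8 times its maximum on these triples. There are fewer than $2n$ intervals in $\mathcal D$. So, except with probability $2ne^{-3s}$, we have $\|A_I(b)\|\le C\|b\|_I$ for all $I$ and $b$. By (2),
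$$\|A_I(b)\|^2\le C\Big(|x_I(b)|^2+|I|\sum_{t\in I}b_t^2\Big).$$
Summing over $I$ proves (b). Taking singletons, and using (2) and $\|F_t\|_F^2\le N$, proves (a).

For (c), let $\tilde U=G^\top UH/s$ and $\Delta=\sum_t|\langle A_t,\tilde U\rangle-\langle F_t,U\rangle|$. Suppose first that $U=uw^\top$ for unit vectors $u,w$. Then
$$\langle A_t,\tilde U\rangle=(u+\xi)^\top F_t(w+\xi'),\qquad \xi=GG^\top u/s-u,\quad \xi'=HH^\top w/s-w .$$
The vectors $\xi,\xi'$ are independent and centered, with covariances at most $(3/s)\mathrm{Id}$. Hence
$$\mathbb E\Delta\le n\big(2\sqrt{3/s}+3\sqrt N/s\big)\le n/\Lambda .$$
The bound extends to general $U=\sum_i\sigma_iu_iw_i^\top$ by the singular value decomposition and convexity. Furthermore,
$$\|\tilde U\|_{\rm tr}\le\sum_i\sigma_i\frac{|G^\top u_i|^2+|H^\top w_i|^2}{2s}.$$
The right side has mean at most 1 and standard deviation at most $\sqrt{2/s}$. Thus $\|\tilde U\|_{\rm tr}\le2$ except with probability $2/s$, and Hölder's inequality gives (c). The three failure probabilities sum to at most $1/\Lambda$. ∎

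### 3.1. The probes

We need to know that the probes move slowly. The following estimate bounds ordered products in terms of sums over dyadic intervals.

**Lemma 3.** *Let $D_1,\dots,D_n$ be square matrices and $z\in\mathbb C$. For an interval $I$, let $\Pi_I(z)=\prod_{t\in I}(\mathrm{Id}+zD_t)$, with later factors on the left. Put $D_I=\sum_{t\in I}D_t$, $a_I=|z|\|D_I\|$ and $\omega=\sum_{I\in\mathcal D}a_I^2$. If $a_{\{t\}}^2\le1/(3h)$ for all $t$, then*
$$\sum_{I\in\mathcal D}\min\{1,\|\Pi_I(z)-\mathrm{Id}\|^2\}\le12h^2\omega,$$
*and $\|\Pi_I(z)\|\le3^{2h+3h^2\omega}$ for every interval $I\subseteq[1,n]$.*

*Proof.* For $I\in\mathcal D$, let $\omega_I$ be the sum of $a_{I'}^2$ over dyadic $I'\subseteq I$. Call $I$ *light* if $\omega_I\le1/(3h)$, and *heavy* otherwise. Since $\sum_I\omega_I\le h\omega$, at most $3h^2\omega$ intervals are heavy.

Let $\rho_I=\|\Pi_I-\mathrm{Id}-zD_I\|$. We claim that every light interval of length $2^m$ satisfies
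$$\rho_I\le(1+1/h)^m(\omega_I-a_I^2).$$
For $m=0$ both sides vanish. If $I$ has halves $L,R$, the identity $\Pi_I=\Pi_R\Pi_L$ gives
$$\rho_I\le\rho_L+\rho_R+(a_L+\rho_L)(a_R+\rho_R)\le(\rho_L+\rho_L^2+a_L^2)+(\rho_R+\rho_R^2+a_R^2).$$
By induction $\rho_L\le3\omega_L\le1/h$, so the first bracket is at most $(1+1/h)^m\omega_L$. The same holds for $R$. Since $\omega_L+\omega_R=\omega_I-a_I^2$, the claim follows.

Consequently, a light interval has $\|\Pi_I-\mathrm{Id}\|\le a_I+3\omega_I\le3\sqrt{\omega_I}\le2$. Light intervals contribute at most $9h\omega$ to the sum in the lemma, and heavy ones at most $3h^2\omega$.

Finally, any interval is a disjoint union of at most $2h$ dyadic intervals. Split heavy pieces until all are light, which is possible because singletons are light. This leaves at most $2h+3h^2\omega$ pieces, and the product over each has norm at most 3. ∎

The next lemma is the core of the analysis. It shows that if the residuals correlate with some matrix, then a probe and a linear correction together give a correlated predictor of bounded mean square. Its first step is the complex interpolation argument of Sutter et al. (2017), on a half-disc as in Garg et al. (2018).

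**Lemma 4.** *Suppose that (a) and (b) of Lemma 2 hold. Fix $r\in[-1,1]^n$ with $|\Psi r|\le n\Lambda^{-7}$, and put $D_t=r_tB_t$. Let $p^j\in\mathbb R^n$, $j\le J$, be the outputs of the probes driven by $r$.*

*(i) For every interval $I$ and $|z|\le2\eta$, we have $\|\Pi_I(z)\|\le2^{\Lambda^9}$.*

*(ii) Suppose that $\|A(r)\|\ge n/\Lambda$. With probability at least $1/12$ over the starting vector, there are $j$ and $\vartheta$, with $|\vartheta|\le\Lambda^5$, such that $q_t=p_t^j-\langle\vartheta,\psi_t\rangle$ satisfies*
$$|q|^2\le\Lambda^{10}n,\qquad|\langle r,q\rangle|\ge\frac n{4\Lambda}.$$

*Proof.* Let $V=\sum_t\|D_t\|^2$. By (a) and (1), $\eta^2V\le C\Lambda^{-38}\le1$, and Lemma 3 applies whenever $|z|\le2\eta$. Since $\|B_I(r)\|=\|A_I(r)\|$, part (b) gives $\omega\le C\eta^2n^2=C\Lambda^6$. Thus $h^2\omega\le C\Lambda^8$, which proves (i). We prove (ii) in three steps, writing $\Pi=\Pi_{[1,n]}$.

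*Step 1: the product is large for some $z_j$.* The largest eigenvalue of $\sum_tD_t$ is $\lambda=\|A(r)\|\ge n/\Lambda$. Let $u$ be a corresponding real unit eigenvector, and define
$$f(z)=e^{z^2V/2}\,u^\top\Pi(z)u,\qquad M=\max_{|z|=\eta}\ln\|\Pi(z)\|.$$
Then $f(0)=1$ and $f'(0)=\lambda$. Since $D_t$ is real symmetric, $\|\mathrm{Id}+iyD_t\|\le e^{y^2\|D_t\|^2/2}$ for real $y$. Hence $|f|\le1$ on the imaginary axis, while $|f|\le e^{M+1}$ on the circle $|z|=\eta$.

On the right half of the disc of radius $\eta$, the bounded harmonic function $\frac4\pi\operatorname{Re}\arctan(z/\eta)$ equals 0 on the diameter and 1 on the arc. The maximum principle gives
$$\ln|f(x)|\le(M+1)\tfrac4\pi\arctan(x/\eta)\qquad(0<x<\eta).$$
Dividing by $x$ and letting $x\to0$ yields $M\ge\frac\pi4\eta\lambda-1\ge0.75\Lambda^2$.

Expand $\Pi(z)=\sum_mQ_m(z/\eta)^m$. By (i) and Cauchy's estimate, $\|Q_m\|\le2^{\Lambda^9-m}$, so $\sum_{m\ge J}\|Q_m\|\le1$. Discrete Fourier inversion gives $\|Q_m\|\le\max_j\|\Pi(z_j)\|+1$ for $m<J$. Therefore
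$$e^M\le J\big(\max_j\|\Pi(z_j)\|+1\big)+1,$$
and some $j$ has $\ln\|\Pi(z_j)\|\ge0.7\Lambda^2$. This $j$ does not depend on the starting vector. We fix it and write $v_t$ and $p_t$ for the corresponding probe.

*Step 2: the probe correlates with $r$.* Let $a$ be a top right singular vector of $\Pi(z_j)$. The variable $2s|a^*v_1|^2$ has mean 1 and second moment at most 3. By the Paley–Zygmund inequality it is at least $1/2$ with probability at least $1/12$. On this event,
$$\ln(1+|v_{n+1}|^2)\ge1.4\Lambda^2-\ln(4s).$$
On the other hand, the update rule gives
$$\ln\frac{1+|v_{t+1}|^2}{1+|v_t|^2}\le2\operatorname{Re}(z_j)\,r_tp_t+\eta^2\|D_t\|^2 .$$
Summing over $t$, we obtain $2\eta|\langle r,p\rangle|\ge\Lambda^2$, that is,
$$|\langle r,p\rangle|\ge\frac n{2\Lambda}. \tag{3}$$

*Step 3: the large part of $p$ is linear in $\psi$.* Write $p_t=\langle W_t,B_t\rangle$ with $W_t=v_tv_t^*/(1+|v_t|^2)$. For $I=[t_1,t_2]$ let $\delta_I=W_{t_2+1}-W_{t_1}$.

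The matrix $W_t$ is a principal submatrix of the orthogonal projector onto $(v_t,1)$. The trace distance between two rank-one projectors is twice the sine of their angle. Since $v_{t_2+1}=\Pi_I(z_j)v_{t_1}$, it follows that
$$\|\delta_I\|_{\rm tr}\le2\min\{1,\|\Pi_I(z_j)-\mathrm{Id}\|\}.$$
Lemma 3 now gives $\sum_{I\in\mathcal D}\|\delta_I\|_{\rm tr}^2\le C\Lambda^8$.

For a left child $I\in\mathcal D$, let $I^+$ be its sibling. The left children with $t\in I^+$ partition $[1,t-1]$, so $W_t=W_1+\sum_{I:\,t\in I^+}\delta_I$. For every $b\in\mathbb R^n$, therefore,
$$\langle b,p\rangle=\langle W_1,B_{[1,n]}(b)\rangle+\sum_{I\text{ left child}}\langle\delta_I,B_{I^+}(b)\rangle .$$
By Hölder's inequality, Cauchy–Schwarz and (b),
$$|\langle b,p\rangle|\le\Lambda^5\big(|\Psi b|^2+n|b|^2\big)^{1/2}.$$
Thus $(\Psi b,\sqrt n\,b)\mapsto\langle b,p\rangle$ is a linear functional of norm at most $\Lambda^5$ on a subspace of a Euclidean space. Representing it by a vector $(\vartheta,q/\sqrt n)$ gives
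$$p=\Psi^\top\vartheta+q,\qquad|\vartheta|^2+|q|^2/n\le\Lambda^{10}.$$
Finally, $|\langle r,\Psi^\top\vartheta\rangle|\le|\Psi r||\vartheta|\le n\Lambda^{-2}$. Together with (3), this proves (ii). ∎

### 3.2. Shifting regret

It remains to show that each stage meets the hypothesis of Lemma 4, and that the next stage exploits its conclusion.

**Theorem 5.** *Let $n$ be a power of two with $\Lambda^{45}\le n\le\Lambda^{45}\sqrt N$. Algorithm 1, restarted every $n$ rounds, can be implemented with $\Lambda^{99}(n+N/n)$ bits and $\mathrm{poly}(N,1/\varepsilon)$ time per round. Against an oblivious adversary, for every interval $\mathcal I$ and every comparator $U$,*
$$\mathbb E\,\mathcal R_{\mathcal I}(U)\le\varepsilon|\mathcal I|+n\big(P_{\mathcal I}(U)+4\big).$$

*Proof.* We first consider one block, a fixed matrix $U$, and exact arithmetic. Condition on sketches for which $\mathcal E$ holds. For $y\in\mathbb R^n$ put $L(y)=\sum_tg_t(y_t)\ge0$.

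*The residuals have a small linear sketch.* By Lemma 2(a), $|\varphi_t^k|^2\le C(h+J)\kappa^2+1\le\Lambda^{10}\kappa^2$. For any $\theta$, convexity and the update rule give
$$g_t(y_t^k)-g_t\big(y_t^{k-1}+\langle\theta,\varphi_t^k\rangle\big)\le\frac{|\theta_t^k-\theta|^2-|\theta_{t+1}^k-\theta|^2}{2\mu}+\frac\mu2|\varphi_t^k|^2 .$$
Summing and using (1), for all $|\theta|\le1$ we have
$$L(y^k)+\frac{|\theta_{n+1}^k-\theta|^2}{2\mu}\le L\Big(\big(y_t^{k-1}+\langle\theta,\varphi_t^k\rangle\big)_t\Big)+n\Lambda^{-17}. \tag{4}$$
Take $\theta=0$. Since $L(y^0)\le2n$ and $K=\Lambda^{17}$, induction shows that the right side is at most $3n$ for every $k\le K$. The $\psi$-component of $\theta_{n+1}^k$ is $\mu\Psi r^k$, so
$$|\Psi r^k|\le\sqrt{6n/\mu}\le n\Lambda^{-7}.$$
Lemma 4 therefore applies to every stage.

*Few stages are bad.* Call stage $k$ *bad* if $-\langle r^k,c^k\rangle\ge n/\Lambda$ or $\|A(r^k)\|\ge n/\Lambda$. This is determined by the sketches and $v^1,\dots,v^{k-1}$.

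Consider a bad stage $k<K$. In the first case take $q=c^k$. In the second case, with conditional probability at least $1/12$ over $v^k$, take the sequence $q$ of Lemma 4(ii). In both cases $|q|^2\le\Lambda^{10}n$ and $|\langle r^k,q\rangle|\ge n/(4\Lambda)$. For $\gamma=\pm\Lambda^{-13}$ with the appropriate sign, smoothness gives
$$L(y^k+\gamma q)\le L(y^k)-\gamma\langle r^k,q\rangle+\tfrac\Lambda2\gamma^2|q|^2\le L(y^k)-n\Lambda^{-15}.$$
Moreover, $\gamma q_t=\langle\theta,\varphi_t^{k+1}\rangle$ for a fixed $\theta$ with $|\theta|\le1$. By (4),
$$L(y^{k+1})\le L(y^k)-n\Lambda^{-15}+n\Lambda^{-17}.$$
In all other cases, (4) gives $L(y^{k+1})\le L(y^k)+n\Lambda^{-17}$. Since $L(y^K)\ge0$, the expected number of bad stages is at most $36\Lambda^{15}+1\le K/\Lambda$.

*Regret in a block.* Put $u_t=\langle F_t,U\rangle$. If stage $k$ is not bad, Lemmas 1 and 2(c) give
$$\sum_t\big(\ell_t(c_t^k)-\ell_t(u_t)\big)\le\langle r^k,u\rangle-\langle r^k,c^k\rangle+\frac{2n}\Lambda\le\frac{5n}\Lambda+\Delta .$$
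For a bad stage, or outside $\mathcal E$, the left side is at most $2n$. Averaging over stages and using convexity,
$$\mathbb E\sum_{t=1}^n\big(\ell_t(\hat y_t)-\ell_t(u_t)\big)\le\frac{10n}\Lambda. \tag{5}$$

*Finite precision.* On $\mathcal E$, Lemma 4(i) shows that all numbers in the exact computation have magnitude at most $2^{C\Lambda^9}$. Suppose that each input and each operation has absolute error at most $\zeta=2^{-\Lambda^{27}}$. Let $\zeta_k\ge\zeta$ bound the errors in $y_t^k$ and $r_t^k$ over the block.

The error of a probe in stage $k$ satisfies
$$e_{t+1}=(\mathrm{Id}+z_jr_t^kB_t)e_t+e_t',$$
where $|e_t'|\le2^{C\Lambda^9}\zeta_k$ as long as $|e_t|\le1$. Unrolling this recursion and using Lemma 4(i) bounds the errors of the probes, and then of $\varphi_t^{k+1}$, by $2^{C\Lambda^9}\zeta_k$.

The exact update of $\theta^{k+1}$ is a gradient step on a convex function with smoothness $\Lambda|\varphi_t^{k+1}|^2\le1/\mu$. It is therefore nonexpansive, and its errors only add up over the $n\le2^\Lambda$ rounds. Hence $\zeta_{k+1}\le2^{C\Lambda^9}\zeta_k$, and likewise $\zeta_1\le2^{C\Lambda^9}\zeta$.

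All errors are thus at most $2^{C\Lambda^{26}}\zeta\le1/\Lambda$, which also justifies $|e_t|\le1$ by induction. Words of $O(\Lambda^{27})$ bits suffice. An overflow can occur only outside $\mathcal E$, and we then predict 0 for the rest of the block. For this implementation, (5) becomes
$$\mathbb E\sum_{t=1}^n\big(\ell_t(\hat y_t)-\ell_t(\langle F_t,U\rangle)\big)\le\frac{11n}\Lambda\le\varepsilon n. \tag{6}$$

*Memory and time.* Of the $\psi$-component of $\theta_t^k$, we store only the $h$ vectors indexed by intervals containing $t$. The components of past intervals are never used again, and those of future intervals are zero. The vectors $x_t$ and $B_tv_t^{k,j}$ are linear in $F_t$. They can be accumulated in one pass over its entries, regenerating the required signs from the seeds.

This takes polynomial time and $O(KJs)=O(\Lambda^{26}s)$ words. As $s\le\Lambda^{45}(n+N/n)$, the memory bound follows.

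*Changing comparators.* In each block contained in $\mathcal I$, apply (6) to the comparator's first matrix in that block. Replacing this matrix by $U_t$ changes each loss by at most the path length within the block. At most two blocks meet $\mathcal I$ partially, and each contributes at most $2n$. ∎

**Example 6.** Consider an $m$-qubit state that is queried with Hermitian observables of spectral norm at most one. Replace each complex matrix $X+iY$ by $\left(\begin{smallmatrix}X&-Y\\Y&X\end{smallmatrix}\right)$, and divide the state by two. This preserves inner products and the relevant norms, with $N=2^{m+1}$.

With the largest admissible $n$, Theorem 5 uses $2^{m/2}\mathrm{poly}(m/\varepsilon)$ classical bits. On any oblivious sequence, its expected regret is at most
$$\varepsilon T+(1+P)\,2^{m/2}\,\mathrm{poly}(m/\varepsilon).$$
For comparison, a state vector has $2^m$ entries and a density matrix has $4^m$.

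## 4. Application to the memory complexity of tracking

We now tune the block length and show that the resulting memory bound is optimal.

**Theorem 7.** *There are absolute constants $C_0,c>0$ with the following property. Let $N\ge4$, $T\ge1$, $P\ge0$ and $\nu=(1+P)/T$.*

*(i) Let $\varepsilon\in(0,1/2]$ and $\Gamma=(\log_2(N)/\varepsilon)^{C_0}$, and suppose that $\nu\le1/\Gamma$. There is a polynomial-time forecaster with $\Gamma(\sqrt N+\nu N)$ bits whose expected regret is at most $\varepsilon T$, against every oblivious adversary and every comparator of path length at most $P$.*

*(ii) Every forecaster with at most $c(\sqrt N+\nu N)$ bits has expected regret at least $T/6$ against some oblivious adversary and some comparator of path length at most $P$. This holds even for symmetric queries, comparators that are density matrices, and losses $\ell_t(y)=1-\sigma_ty$ with $\sigma_t\in\{\pm1\}$.*

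Before the proof we give an extension to adaptive adversaries, who may choose queries and losses using the predictions made so far. It uses the idea of Hassidim et al. (2020) of protecting an algorithm's random seed by differential privacy.

**Corollary 8.** *Under the assumptions of Theorem 7(i), with a larger $C_0$, there is a polynomial-time forecaster with $\Gamma(N^{3/4}+\sqrt\nu N)$ bits such that, against every adaptive adversary,*
$$\mathbb E\sup_{U:\,P_{[1,T]}(U)\le P}\mathcal R_{[1,T]}(U)\le\varepsilon T .$$

*Proof.* We use the following consequence of the transfer theorem of Bassily et al. (2016) and advanced composition. Given $m=\lceil C\sqrt n\log^2(n/\alpha)/\alpha^2\rceil$ independent samples, empirical means with independent Laplace noise answer $n$ adaptively chosen $[-1,1]$-valued queries. With probability at least $1-\alpha$, every answer is within $\alpha$ of its population mean.

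Let $\alpha=\varepsilon/8$, and use the block algorithm with accuracy $\alpha$. Its prediction is a function of its random seed and of the queries and losses seen so far. Let $\bar y_t$ be the mean of this function over the seed. By convexity and (6), the deterministic predictions $\bar y_t$ have regret at most $\alpha n$ on every block, for every sequence and every fixed matrix.

Run $m$ independent copies, and predict their noisy average, rounded and clipped. Sampling the noise to sufficient precision takes $\Lambda^{O(1)}$ bits. Treat the seeds as the samples. With probability at least $1-\alpha$, all predictions in the block are within $\alpha$ of $\bar y_t$. The expected regret against the best fixed matrix of the block is then at most $4\alpha n=\varepsilon n/2$.

Let $n$ be the largest power of two not exceeding $\min\{\varepsilon/(8\nu),\Lambda^{45}\sqrt N\}$. For large enough $C_0$, we have $n\ge\Lambda^{45}$. Movement of the comparator and an incomplete last block add at most $n(P+4)\le\varepsilon T/2$. The memory is $\Lambda^{O(1)}\sqrt n\,(n+N/n)$, which gives the stated bound. ∎

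*Proof of Theorem 7.* For (i), apply Theorem 5 with accuracy $\varepsilon/2$. Let $n$ be the largest power of two not exceeding $\min\{\varepsilon/(8\nu),\Lambda^{45}\sqrt N\}$. For large enough $C_0$, the assumption on $\nu$ ensures $n\ge\Lambda^{45}$. Then $n(P+4)\le4n\nu T\le\varepsilon T/2$ and $N/n\le16\nu N/\varepsilon+\sqrt N$, which proves (i).

For (ii), let $S$ be the number of bits. It suffices to treat separately the cases $S\le c'\sqrt N$, for a small constant $c'$, and $S\le\nu N/20$. In each case we construct a random oblivious instance such that, in every round,
$$\mathbb E[\sigma_t\langle F_t,U_t\rangle]=1/2,\qquad\mathbb E[\sigma_t\hat y_t]\le1/3. \tag{7}$$
Some realization of the instance then has expected regret at least $T/6$.

*The case $S\le c'\sqrt N$.* By ignoring at most three coordinates, assume that 4 divides $N$. We use the one-way communication lower bound for partial matchings of Gavinsky et al. (2008):

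> Let $x\in\{\pm1\}^N$, a set $\mathcal M$ of $N/4$ disjoint pairs, and a sign $\sigma$ be independent and uniformly random. A receiver sees $\mathcal M$, the signs $(\sigma x_ix_j)_{\{i,j\}\in\mathcal M}$, and a message computed from $x$ and independent, possibly shared, randomness. For some absolute $c'>0$, a message of at most $c'\sqrt N$ bits allows $\sigma$ to be guessed with probability at most $2/3$.

Draw $x$ once, and draw $(\mathcal M_t,\sigma_t)$ independently in each round. Set
$$F_t=\sigma_t\sum_{\{i,j\}\in\mathcal M_t}x_ix_j(e_ie_j^\top+e_je_i^\top),\qquad U_t=xx^\top/N .$$
Then $\|F_t\|=1$, $\langle F_t,U_t\rangle=\sigma_t/2$, and the path length is zero. The memory before round $t$ is a message of the permitted kind. Guessing $+1$ with probability $(1+\hat y_t)/2$ succeeds with probability $(1+\mathbb E[\sigma_t\hat y_t])/2$. This proves (7).

*The case $S\le\nu N/20$.* This case already arises for experts (cf. Srinivas et al., 2022). We give a direct proof by the method of Shamir (2014).

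Divide the rounds as evenly as possible into $1+\lfloor P/2\rfloor$ segments. Each round has at most $2/\nu$ predecessors in its segment. For each segment draw an independent uniform index $j\le N$, and use the comparator $e_je_j^\top$. The path length is at most $P$.

In each round let $F_t=\operatorname{diag}(\xi_t)$, with $\xi_t$ uniform in $\{\pm1\}^N$. Let $\sigma_t=\xi_{t,j}$ with probability $3/4$, and $\sigma_t=-\xi_{t,j}$ otherwise. This gives the first part of (7).

Fix a segment, and condition on the forecaster's random string and its memory at the start of the segment. Both are independent of $j$ and of the segment's data. Let $\mathbb P_j$ be the law of the data given $j$, and let $\mathbb P_0$ be the law under which the $\sigma_t$ are independent uniform signs. Let $m_t$ be the memory after round $t$ of the segment, and put
$$\beta_{t,j}=\mathbb E_0[\sigma_t\xi_{t,j}\mid m_1,\dots,m_t].$$

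Given $m_1,\dots,m_{t-1}$, the likelihood ratio of $m_t$ under $\mathbb P_j$ and $\mathbb P_0$ is $1+\beta_{t,j}/2$. We have $\mathbb E_0\beta_{t,j}=0$, and $-\ln(1+a)\le-a+a^2$ for $|a|\le1/2$. By the chain rule, the relative entropy between the laws of $(m_1,\dots,m_{t-1})$ satisfies
$$\mathrm{KL}_{t-1}(\mathbb P_0\|\mathbb P_j)\le\tfrac14\sum_{t'<t}\mathbb E_0\beta_{t',j}^2 .$$
Under $\mathbb P_0$, the signs $\sigma_t\xi_{t,j}$, $j\le N$, are independent of each other and of the past. Pinsker's inequality and superadditivity of mutual information give
$$\tfrac12\sum_j\mathbb E_0\beta_{t,j}^2\le\sum_jI(\sigma_t\xi_{t,j};m_t\mid m_1,\dots,m_{t-1})\le S\ln2 .$$
The average over $j$ of the relative entropy is therefore at most $S\ln2/(\nu N)\le(\ln2)/20$. By Pinsker's and Jensen's inequalities, the average total variation distance between the two laws of $m_{t-1}$ is at most $1/6$.

The prediction is a function $f(m_{t-1},\xi_t)\in[-1,1]$. Let $f_j(m)=\mathbb E_\xi[\xi_jf(m,\xi)]$. Bessel's inequality gives $\sum_jf_j(m)^2\le1$, so
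$$\frac1N\sum_j\mathbb E_j[\sigma_t\hat y_t]=\frac1{2N}\sum_j\mathbb E_jf_j(m_{t-1})\le\frac1{2N}\sum_j\mathbb E_0|f_j(m_{t-1})|+\frac1{12}\le\frac1{2\sqrt N}+\frac1{12}\le\frac13 .$$
This proves (7) and completes the proof. ∎

## 5. Conclusion

For scalar queries, a fixed accuracy, an oblivious adversary and drift below an inverse polylogarithmic threshold, tracking a trace-bounded matrix takes $\sqrt N+\nu N$ bits, up to polylogarithmic factors. The second term is already present for experts. The first matches the cost of describing a known quantum state, so learning and tracking a slowly changing state need essentially no additional memory.

Two questions remain open. We have not determined the optimal dependence on $\varepsilon$, and in particular we do not obtain regret of order $\sqrt T$. We also do not know whether the exponent $3/4$ for adaptive adversaries can be improved.

## References

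S. Aaronson, X. Chen, E. Hazan, S. Kale, and A. Nayak. Online learning of quantum states. In *NeurIPS*, 2018.

R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. In *STOC*, 2016.

A. Beygelzimer, E. Hazan, S. Kale, and H. Luo. Online gradient boosting. In *NeurIPS*, 2015.

Y. Carmon, J. C. Duchi, A. Sidford, and K. Tian. A rank-1 sketch for matrix multiplicative weights. In *COLT*, 2019.

X. Chen, E. Hazan, T. Li, Z. Lu, X. Wang, and R. Yang. Adaptive online learning of quantum states. *Quantum*, 8, 2024.

K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. In *STOC*, 2009.

A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In *COLT*, 2018.

A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. In *ICML*, 2015.

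D. Garber. On the regret minimization of nonconvex online gradient ascent for online PCA. In *COLT*, 2019.

A. Garg, Y. T. Lee, Z. Song, and N. Srivastava. A matrix expander Chernoff bound. In *STOC*, 2018.

D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separation for one-way quantum communication complexity, with applications to cryptography. *SIAM Journal on Computing*, 38(5), 2008.

D. Gosset and J. Smolin. A compressed classical description of quantum states. In *TQC*, 2019.

A. György, T. Linder, and G. Lugosi. Efficient tracking of large classes of experts. *IEEE Transactions on Information Theory*, 58(11), 2012.

A. György and Cs. Szepesvári. Shifting regret, mirror descent, and matrices. In *ICML*, 2016.

A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, and U. Stemmer. Adversarially robust streaming algorithms via differential privacy. In *NeurIPS*, 2020.

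E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.

M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32(2), 1998.

*Linear regret for Oja's algorithm under oblivious rank-one rewards.* arXiv:2612.14446, 2026.

*Nearly optimal online PCA with linear memory.* arXiv:2612.21107, 2026.

E. Oja. Simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*, 15, 1982.

B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. In *FOCS*, 2023.

B. Peng and F. Zhang. Online prediction in sub-linear space. In *SODA*, 2023.

R. Raz. Exponential separation of quantum and classical communication complexity. In *STOC*, 1999.

O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *NeurIPS*, 2014.

V. Srinivas, D. P. Woodruff, Z. Xu, and S. Zhou. Memory bounds for the experts problem. In *STOC*, 2022.

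D. Sutter, M. Berta, and M. Tomamichel. Multivariate trace inequalities. *Communications in Mathematical Physics*, 352, 2017.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Z. Zhang, A. Cutkosky, and I. Ch. Paschalidis. Unconstrained dynamic regret via sparse coding. In *NeurIPS*, 2023.
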